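# The Breaking Point of Stochastic Gradient Barker Dynamics in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Barker dynamics moves each coordinate by $\pm z_j$ and uses a noisy gradient only to choose the signs. In one dimension, Gaussian noise of standard deviation $\tau$ cannot be corrected once $z\tau>4\phi(0)\approx1.596$. We study this breaking point in dimension $d$ under correlated noise. We consider memoryless rules, a noise law that does not depend on the position, and accuracy in the small-step diffusion limit. Let $s=\max_j z_j\tau_j$. If the noise is Gaussian and its correlations must be learnt from $k$ gradient samples, then the largest $s$ at which all Gaussian targets keep their covariance within a fixed factor $\kappa>1$ is of order $\min(1,\sqrt{k/d})$. If the Gaussian covariance is known, the worst-case threshold for exact invariance is $4\phi(0)$ in every dimension. For any known noise law with finite variances, exact invariance is possible when $s\le1/25$. We do not bound the cost of drawing the signs.

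**Roadmap**

1. Introduction
2. Analytical setting
3. Sign rules and their diffusion limit
4. The breaking point: unknown correlations, known covariance, non-Gaussian noise
5. Conclusion
6. Appendix: proofs

## 1 Introduction

Minibatch gradients make posterior sampling affordable on large datasets [18], but their noise distorts the distribution being sampled [17]. Langevin schemes can compensate by injecting less randomness of their own, as long as the remaining covariance is positive semidefinite [12, 17, 19]. Schemes based on the Barker proposal [11] fix the size of each increment and let the gradient choose only its sign. This makes them robust, but there is no injected covariance to reduce.

Mauri and Zanella [13] introduced stochastic gradient Barker dynamics (SGBD) and found that it has a *breaking point*. Under Gaussian noise, the flipping probability has no unbiased $[0,1]$-valued estimator when $|z|\tau>4\phi(0)$, where $\phi$ is the standard normal density. Their 2022 draft gives the approximation $1.702$. The analysis treats one coordinate at a time. All coordinates share one minibatch, however, so correlated noise produces correlated flips. Mensch et al. [14] study a related lattice sampler in which minibatch noise enters through these off-diagonal terms.

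In this paper we ask how much noise can be tolerated by any rule that draws the $d$ signs jointly. We measure accuracy in the diffusion limit and take the noise law to be independent of the position. The answer depends on what is known about the noise.

* With $k$ Gaussian gradient samples and unknown correlations, the breaking point for any fixed nonzero error tolerance is of order $\min(1,\sqrt{k/d})$ (Proposition 3). In particular, the rules of [13] break down at order $d^{-1/2}$ in the worst case.
* With a known Gaussian covariance, the worst-case breaking point is exactly $4\phi(0)$ for every $d$. Below it, the limit can be made exact, with an explicit lower bound on its speed (Proposition 4).
* With any known noise law of finite variance, the breaking point is at least $1/25$ for every $d$ (Proposition 5).

The constructions rely on vector balancing [1, 2]. For Proposition 3 we use a covariance bound for Ising models due to Guo, Spielman and Zhang [6]. Proposition 4 requires a Gaussian vector whose linear regression on random signs is a prescribed signed sum. With an unspecified constant and no speed bound, such a coupling follows from [2] and the comparison theorem of [8]. Ercan [4] studies couplings in which the signed sum is a conditional expectation of a Gaussian vector. We prove the regression statement with its best constant directly, by a maximum principle.

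## 2 Analytical Setting

The target is $\nu(\theta)\propto e^{g(\theta)}$ on $\mathbb R^d$, with $\nabla g$ Lipschitz. We observe $\hat\nabla g(\theta)=\nabla g(\theta)+\eta$. Condition 1 is assumed throughout.

**Condition 1.** The noise $\eta$ is drawn independently at each iteration from a law that does not depend on $\theta$. It has mean zero and covariance $\Sigma\succ0$, with $\tau_j^2=\Sigma_{jj}$.

**Condition 2.** The noise is Gaussian.

The increment sizes $z_j>0$ are given. Write
$$Z=\operatorname{diag}(z_j),\qquad s=\max_jz_j\tau_j,\qquad s_*=4\phi(0)=\sqrt{8/\pi}.$$
We rescale the observation as
$$X=\tfrac12Z\hat\nabla g(\theta)=\gamma+\xi,\qquad \gamma=\tfrac12Z\nabla g(\theta),\qquad H=\operatorname{Cov}(\xi)=\tfrac14Z\Sigma Z,$$
so that $\max_jH_{jj}=s^2/4$.

## 3 Sign Rules and Their Diffusion Limit

A *sign rule* is a Markov kernel from $X$ to $b\in\{\pm1\}^d$, followed by the update $\theta\leftarrow\theta+Zb$. Vanilla SGBD draws conditionally independent signs with means $\tanh X_j$. Extreme SGBD, and corrected SGBD with the $\tau_j$ known, are also sign rules.

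We require the probabilities $\mathbb P_\gamma(b)$ to have bounded second derivatives in $\gamma$. This is automatic under Condition 2, or if the rule first adds nondegenerate Gaussian noise to $X$. Define
$$A=\partial_\gamma\mathbb E_\gamma[b]\big|_{\gamma=0},\qquad A_{\rm sym}=\tfrac12(A+A^\top),\qquad C=\mathbb E_0[bb^\top].$$

**Definition 1.** For $\kappa\ge1$, a rule is *$\kappa$-calibrated* if
$$\mathbb E_0b=0,\qquad C\succ0,\qquad \kappa^{-1}C\preceq A_{\rm sym}\preceq\kappa C.$$
It is *calibrated* if this holds with $\kappa=1$.

To separate the effect of noise from discretization error, replace $(Z,\eta)$ by $(\varepsilon Z,\eta/\varepsilon)$ and let $\varepsilon\to0$. This keeps $s$ and the law of $\xi$ fixed. It models minibatches that are a vanishing fraction of the data.

**Proposition 1.** *Suppose $\mathbb E_0b=0$ and $C\succ0$. With time step $\varepsilon^2$, the chain converges weakly to*
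$$d\theta_t=\tfrac12ZAZ\,\nabla g(\theta_t)\,dt+(ZCZ)^{1/2}dB_t.\tag{1}$$
*If the rule is calibrated, (1) leaves $\nu$ invariant. The rule is $\kappa$-calibrated if and only if, for every target $N(0,\Gamma_0)$, the diffusion has a stationary law whose covariance satisfies $\kappa^{-1}\Gamma_0\preceq\Gamma\preceq\kappa\Gamma_0$.*

All proofs are in the appendix. When $A=C$, equation (1) is the Langevin diffusion with preconditioner $ZCZ$, so $C$ measures its speed.

**Proposition 2.** *Under Condition 2, every $\kappa$-calibrated rule satisfies $C\preceq\kappa^2H^{-1}$. If $\Sigma$ is diagonal, such a rule exists only if $s\le\kappa s_*$.*

A calibrated rule with uncorrelated signs therefore needs $H\preceq I$, while the top eigenvalue of $H$ can approach $ds^2/4$. At larger noise levels the signs must nearly cancel along the noisy directions, although every coordinate still moves by its full increment.

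## 4 The Breaking Point

### 4.1 Unknown correlations

A *$k$-sample rule* sees $X$ and $k-1$ further independent copies $\xi_1,\dots,\xi_{k-1}$ of $\xi$. It may know the $\tau_j$, but it does not otherwise depend on $\Sigma$. This is the information in a minibatch of $k$ independent, identically distributed Gaussian terms. Their average gives $X$, and their orthogonal contrasts give the $\xi_i$.

```
Algorithm 1: Balanced SGBD (one iteration, 1 ≤ k ≤ d)
Input: θ, Z, s, X, ξ_1, ..., ξ_{k-1}
  Draw a uniform subset T of {1,...,d} of size ⌈d/k⌉;
  Set h_i = 2ξ_i/s, and set its entries in T to zero;
  Set S = Σ_i h_i h_i^T; if some S_jj > 8d, reset S = 0;
  Set R = (I + S/d)/10;
  Draw b with probability ∝ exp(<X,b>) Π_{i<j} (1 − R_ij b_i b_j);
  Update θ ← θ + Zb.
```

For $k=1$ this is vanilla SGBD. For larger $k$, the interaction discourages moves along directions in which the noise samples were large.

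**Proposition 3.** *Assume Condition 2 and $1\le k\le d$.*

*(a) If a $k$-sample rule is $\kappa$-calibrated for every $\Sigma$ with $z_j\tau_j=s$ for all $j$, then*
$$s\le\kappa\sqrt{24k/d}.$$

*(b) There is a universal constant $c_0$ such that, for $s\le1$, Algorithm 1 is $(1+c_0s^2d/k)$-calibrated for every $\Sigma$ with $\max_jz_j\tau_j\le s$.*

When $k>d$, we can discard samples in (b) and replace (a) by Proposition 2.

**Corollary 1.** *Under Condition 2, fix $\kappa>1$. The supremum of the levels $s$ at which one $k$-sample rule is $\kappa$-calibrated for all $\Sigma$ with $\max_jz_j\tau_j\le s$ is of order $\min(1,\sqrt{k/d})$. The implied constants depend only on $\kappa$.*

The case $k=1$ of (a) covers every correction based on the gradient estimate and its coordinate variances. No improvement of the univariate flipping probability can avoid the factor $d^{-1/2}$.

### 4.2 Known covariance

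**Proposition 4.** *Assume Condition 2 and $s<s_*$. For every $d$ and $\Sigma$ there is a calibrated sign rule, depending on $H$, with*
$$A=C\succeq\Big(\pi^2I+\frac{H}{1-s^2/s_*^2}\Big)^{-1}.\tag{2}$$
*If $s>s_*$ and $\Sigma$ is diagonal, no calibrated rule exists.*

Once the covariance is known, independent noise is thus the worst case. The speed in (2) is also nearly the best possible in the noisy directions. Along an eigenvector of $H$ with eigenvalue $\lambda$, the ratio of (2) to the upper bound $H^{-1}$ of Proposition 2 tends to $1-s^2/s_*^2$ as $\lambda\to\infty$.

### 4.3 Non-Gaussian noise

A dimension-free threshold requires neither symmetry, unimodality nor a density.

**Proposition 5.** *Assume only Condition 1, and let $s\le1/25$. For every $d$ there is a calibrated sign rule, depending on the law of $\xi$, with $A=C\succeq(50\bar H)^{-1}$, where $\bar H=\frac14I+800H$.*

**Remark.** For non-Gaussian noise, it is not enough that each coordinate lies below its own breaking point. Take $d=2$ and $\xi=(p+q,\,p-q)$. Here $p$ has density $\frac\lambda2e^{-\lambda|p|}$ with $1<\lambda<2$, and $q$ is an independent centred Gaussian of small variance.

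Each marginal has a symmetric unimodal density $f$ with $2f(0)>1$. For that coordinate alone, a suitable mixture of $\operatorname{sign}X_j$ and a fair coin is calibrated.

Now let $w=(1,1)$. The shift $\gamma=tw$ changes the density by a factor within $e^{\pm\lambda|t|}$, and $\langle w,b\rangle\in\{0,\pm2\}$. Hence
$$w^\top Aw\le\lambda\,\mathbb E_0|\langle w,b\rangle|=\tfrac\lambda2\,w^\top Cw,$$
so no joint rule is calibrated.

## 5 Conclusion

For memoryless rules in the diffusion limit, the Gaussian breaking point of SGBD extends unchanged to every dimension when the covariance is known. When it is unknown, a dimension-free tolerance requires order $d$ gradient samples, and that many suffice for any fixed $\kappa>1$.

These results concern the information available to the sampler. Propositions 4 and 5 are existence statements, and Algorithm 1 needs a draw from an Ising model. We leave open their efficient implementation, position-dependent noise, and the best constant in Proposition 5.

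## A Appendix

### A.1 Proof of Proposition 1

The jumps are $O(\varepsilon)$. Locally uniformly in $\theta$, their mean is $\frac12\varepsilon^2ZAZ\nabla g+O(\varepsilon^3)$ and their second moment is $\varepsilon^2ZCZ+O(\varepsilon^3)$. Since (1) has Lipschitz coefficients, the diffusion approximation theorem [5, Section 7.4] gives convergence.

Rescale coordinates so that $Z=I$. If $A_{\rm sym}=C$, the generator is $f\mapsto\frac12e^{-g}\operatorname{div}(e^gA^\top\nabla f)$, so $\nu$ is invariant, as in [12].

For the target $N(0,\Gamma_0)$, a stationary covariance solves
$$\tfrac12\big(A\Gamma_0^{-1}\Gamma+\Gamma\Gamma_0^{-1}A^\top\big)=C.\tag{3}$$
The matrix $\Gamma_0$ solves the same equation with right side $A_{\rm sym}$. If the rule is $\kappa$-calibrated, then $A_{\rm sym}\succ0$. The drift is therefore stable, and the solution of (3) is monotone in the right side. This gives the bounds on $\Gamma$.

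Conversely, take a unit vector $w$ and $\Gamma_0^{-1}=ww^\top+t(I-ww^\top)$. From $\Gamma\preceq\kappa\Gamma_0$ we get $|(I-ww^\top)\Gamma w|\le\kappa t^{-1/2}$. Then (3) gives
$$w^\top Cw=(w^\top\Gamma w)\,w^\top Aw+O(\sqrt t),\qquad w^\top\Gamma w\in[\kappa^{-1},\kappa].$$
Let $t\to0$. ∎

### A.2 Proof of Proposition 2

Differentiating the Gaussian density gives $A=\mathbb E_0[b\xi^\top]H^{-1}$. By Cauchy–Schwarz,
$$\kappa^{-1}w^\top Cw\le w^\top Aw\le(w^\top Cw)^{1/2}(w^\top H^{-1}w)^{1/2},$$
which proves the first claim. If $H$ is diagonal, then $C_{jj}=1$ gives $\kappa^{-1}\le A_{jj}\le\mathbb E|\xi_j|/H_{jj}=s_*/(z_j\tau_j)$. ∎

### A.3 Proof of Proposition 3

**Part (a).** Let $r=1/(2k+1)$. For $u\in\{\pm1\}^d$ set
$$H_u=\tfrac{s^2}4\big((1-r)I+r\,uu^\top\big).$$
All these matrices have the same diagonal. Draw $u$ uniformly. At $\gamma=0$, the $k$ observations can be written as $\frac s2(\sqrt{1-r}\,G_i+\sqrt r\,a_iu)$, with independent standard Gaussian vectors $G_i$ and scalars $a_i$.

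Given the observations and $a=(a_1,\dots,a_k)$, the $u_j$ are independent with means $\tanh\ell_j$. Conditionally on $(u,a)$, we have $\ell_j\sim N(tu_j,t)$, where $t=|a|^2/(2k)$. With $N$ standard normal,
$$\mathbb E\tanh^2\ell_j=\mathbb E[u_j\tanh\ell_j]=\mathbb E\tanh(t+\sqrt tN)\le\mathbb Et=\tfrac12,$$
because $\tanh$ is odd and 1-Lipschitz. The output $b$ is conditionally independent of $(u,a)$ given the observations. Therefore
$$\mathbb E\langle u,b\rangle^2\ge\sum_j\big(1-\mathbb E\tanh^2\ell_j\big)\ge d/2.$$
So for some $u$, the matrix $C$ under $H_u$ satisfies $u^\top Cu\ge d/2$. For fixed $H_u$, a $k$-sample rule is a sign rule, and Proposition 2 gives
$$\frac d2\le\kappa^2u^\top H_u^{-1}u=\frac{4\kappa^2d\,(2k+1)}{s^2(2k+d)}.$$
Hence $s^2\le24\kappa^2k/d$.

For part (b) we need a covariance bound that holds for every external field. It is due to [6]. We prove the form we use by the hyperbolicity induction of [15]; see also [10].

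**Lemma 1.** *Let $R\succ0$ with all $R_{jj}<1$. For every $x\in\mathbb R^d$, the law $\mu_x(b)\propto e^{\langle x,b\rangle}\prod_{i<j}(1-R_{ij}b_ib_j)$ has covariance at most $R^{-1}$.*

*Proof.* Let $\Omega$ be a finite subset of the open unit ball, and put $B(y,y')=1-\langle y,y'\rangle>0$. For functions on $\Omega$, define the symmetric multilinear form
$$P_n(f_1,\dots,f_n)=\sum_{y_1,\dots,y_n\in\Omega}\ \prod_if_i(y_i)\prod_{i<j}B(y_i,y_j).$$
We claim that for positive $f_3,\dots,f_n$, the bilinear form $P=P_n(\cdot,\cdot,f_3,\dots,f_n)$ has at most one positive eigenvalue. This implies
$$P(f,h)^2\ge P(f,f)P(h,h)\quad\text{whenever }P(h,h)>0.\tag{4}$$

For $n=2$ the claim holds because $B$ is a rank-one matrix minus a Gram matrix. For $n\ge3$, put $h=f_3$ and $Q=P_n(\cdot,\cdot,\cdot,f_4,\dots,f_n)$. The form $Q(\mathbf 1_y,\cdot,\cdot)$ is $P_{n-1}$ with all arguments multiplied by $B(y,\cdot)$, so it satisfies (4) by induction. Define
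$$p(y)=\frac{Q(\mathbf 1_y,h,h)}{h(y)},\qquad (Lf)(y)=\frac{Q(\mathbf 1_y,f,h)}{p(y)}.$$
Then $L$ is self-adjoint on $\ell^2(p)$, has positive entries, and satisfies $Lh=h$. Moreover,
$$\langle Lf,Lf\rangle_p\ge\sum_yh(y)\,Q(\mathbf 1_y,f,f)=P(f,f)=\langle f,Lf\rangle_p.$$
Every eigenvalue thus satisfies $\lambda^2\ge\lambda$. By Perron–Frobenius, the eigenvalue 1 is simple and largest, so the others are nonpositive. This proves the claim. By continuity, (4) extends to nonnegative $f_3,\dots,f_n$.

Write $R_{ij}=\langle v_i,v_j\rangle$ with $v_j\in\mathbb R^d$. Apply (4) with
$$n=d+2,\qquad f=\mathbf 1_y,\qquad h=\mathbf 1_0,\qquad f_{j+2}=e^{x_j}\mathbf 1_{v_j}+e^{-x_j}\mathbf 1_{-v_j}.$$
For $\Pi=\prod_j(1-b_j\langle v_j,y\rangle)$, this reads $(\mathbb E\Pi)^2\ge(1-|y|^2)\,\mathbb E\Pi^2$ under $\mu_x$. Equivalently, $\operatorname{Var}\Pi\le|y|^2\mathbb E\Pi^2$. Letting $y\to0$ along rays gives $\operatorname{Cov}(\sum_jb_jv_j)\preceq I$, which is the assertion. ∎

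**Part (b).** Work at $\gamma=0$. Let $m$ and $\mathcal C$ be the mean and covariance of $b$ given $X$ and $R$. Then $\nabla_Xm=\mathcal C$, and $m$ is odd in $X$. So $\mathbb E_0b=0$ and $A=\mathbb E\,\mathcal C$. The Gaussian Poincaré inequality, applied conditionally on $R$, gives
$$0\preceq C-A=\mathbb E[mm^\top]\preceq\mathbb E[\mathcal CH\mathcal C].\tag{5}$$
Lemma 1 gives $\mathcal CR\,\mathcal C\preceq\mathcal C$ and $\mathcal C\preceq10I$.

A coordinate $j\in T$ interacts with no other, and its conditional variance is $\operatorname{sech}^2\xi_j\ge1-\xi_j^2$. Since $\mathbb P(j\in T)\ge1/k$ and $H_{jj}\le1/4$,
$$A\succeq\tfrac3{4k}I.\tag{6}$$

We next compare $H$ with $R$. Let $\Sigma'$ and $\Sigma''$ be the $T^c\times T^c$ and $T\times T$ blocks of $4H/s^2$, padded with zeros. Then
$$H\preceq\tfrac{s^2}2(\Sigma'+\Sigma''),\qquad \Sigma''\preceq|T|\,I\preceq(20d/k)R,\qquad \operatorname{tr}\Sigma'\le d.$$

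If $k=1$, then $\Sigma'=0$. Otherwise put $n=k-1\ge k/2$ and condition on $T$. Before the reset, $x^\top Sx=|\mathbf G\Sigma'^{1/2}x|^2$ for a standard Gaussian $n\times d$ matrix $\mathbf G$. Split $\Sigma'=\Sigma_1+\Sigma_2$, where $\Sigma_1$ carries the top $l=\lfloor n/4\rfloor$ eigenvalues. Then $\|\Sigma_2\|\le4d/n$.

We use two standard bounds [3, 7], each failing with probability at most $e^{-t^2/2}$:

* an $n\times l$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt l-t$;
* for a fixed matrix $B$, we have $\|\mathbf GB\|\le\|B\|_F+(\sqrt n+t)\|B\|$.

Take $t=\sqrt n/4$. With probability at least $1-2e^{-n/32}$, for all $x$,
$$\tfrac{\sqrt n}4\,|\Sigma_1^{1/2}x|\le(x^\top Sx)^{1/2}+3.5\sqrt d\,|x|.$$
Squaring, applying Cauchy–Schwarz and adding $\Sigma_2$ gives $n\Sigma'\preceq216(S+dI)$. The reset has probability at most $d\,\mathbb P(\chi_n^2>8d)\le de^{-d}$.

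Since $d\ge k$, it follows that outside an event of probability $O(k^{-2})$,
$$H\preceq2170\,(s^2d/k)\,R,\qquad\text{and hence}\qquad \mathcal CH\mathcal C\preceq2170\,(s^2d/k)\,\mathcal C.$$
On the exceptional event, $H\preceq(ds^2/4)I$ gives $\mathcal CH\mathcal C\preceq25ds^2I$. By (6), this event contributes at most $O(s^2d/k)\,A$ to (5). Thus $A\preceq C\preceq(1+c_0s^2d/k)A$, and $C\succ0$ by (6). ∎

### A.4 Proof of Proposition 4

Let $c=s_*/2=\sqrt{2/\pi}$, and let $\Phi$ be the standard normal distribution function. On $[-1,1]$ define
$$J(m)=2\phi\big(\Phi^{-1}(\tfrac{1+m}2)\big),\qquad \psi(m)=J(m)/c-1+m^2.$$
We have $J(\pm1)=0$, $J(0)=c$ and $J''=-1/J$. So $\psi$ is even, $\psi(0)=\psi'(0)=\psi(1)=0$, and $\psi''=2-1/(cJ)$. On $[0,1)$, the function $\psi''$ starts positive and decreases. Thus $\psi$ is first convex and then concave there, which gives $\psi\ge0$.

For a symmetric matrix $\Lambda$, put
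$$D_j(\Lambda)=\max\Big\{0,\ \inf_{\delta:\,\delta_j=1}\delta^\top\Lambda\delta\Big\}.$$
This equals $1/(\Lambda^{-1})_{jj}$ if $\Lambda\succ0$. It can only increase on passing to a principal submatrix containing $j$.

**Lemma 2.** *Let $V,W\in\mathbb R^{l\times d}$, where the columns of $V$ satisfy $|v_j|<c$. Let $\Lambda$ be the symmetric part of $W^\top V$, let $G\sim N(0,I_l)$, and set*
$$u(x,W)=\mathbb E\max_{b\in\{\pm1\}^d}\big[\langle W^\top G+x,b\rangle-b^\top\Lambda b\big].$$
*Then for all $x\in\mathbb R^d$ and $m\in[-1,1]^d$,*
$$F(m,x,W):=u(x,W)-\langle x,m\rangle+m^\top\Lambda m-\sum_jD_j(\Lambda)\psi(m_j)\ge0.$$

*Proof.* We use induction on $d$. The case $d=0$ is trivial.

*Step 1: the boundary.* If $m_j=\pm1$, restrict the maximum to $b_j=m_j$. The term in $G$ from column $j$ has mean zero, and the cross terms of $\Lambda$ only shift $x$. We obtain the expression for the other $d-1$ columns, with weights $D_i$ no larger than those of the submatrix. Since $\psi\ge0$, induction gives $F\ge0$ on the boundary of the cube.

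*Step 2: $\Lambda$ is not positive definite.* Choose $\delta\ne0$ with $\delta^\top\Lambda\delta\le0$. Then $D_j=0$ whenever $\delta_j\ne0$. So $F$ is concave along $m+t\delta$, and Step 1 applies at both ends of the segment.

*Step 3: a minimizer exists.* Fix $V$ and $\Lambda\succ0$. Let $W$ range over the affine space on which $W^\top V$ has symmetric part $\Lambda$. All such $W$, and $V$, have rank $d$. We have
$$u(x,W)-\langle x,m\rangle\ge\sum_j(1-|m_j|)\,\mathbb E|(W^\top G+x)_j|-\max_bb^\top\Lambda b.\tag{7}$$
The infimum of the left side over $(x,W)$ is therefore concave in $m$ and bounded below on the cube. It is lower semicontinuous, because a point near $m^0$ can be written as $(1-t)m^0+tm'$ with $m'$ in the cube and $t$ small.

Hence $\inf_{x,W}F$ attains its minimum in $m$. Suppose this minimum is negative. By Step 1 it occurs at an interior point. By (7), the infimum over $(x,W)$ is then attained too. We work at this minimizer.

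*Step 4: optimality conditions.* Since $W^\top G$ is nondegenerate, $u$ is smooth and the maximizing $b$ is almost surely unique. Put $\chi=\nabla_x^2u$ and $Y=\mathbb E[Gb^\top]$, with columns $r_j$. Then $\nabla_xu=\mathbb Eb$ and $\nabla_Wu=Y$. Gaussian integration by parts gives $Y=W\chi$.

Stationarity in $x$ gives $\mathbb Eb=m$. Among signs with mean $m_j$, a threshold maximizes the correlation with a standard normal variable, so $|r_j|\le J(m_j)$. Writing $y_j=cJ(m_j)$, we get
$$|v_j||r_j|<y_j.\tag{8}$$

For every antisymmetric $\Omega$, the variation $W+t\Omega V$ preserves $\Lambda$. Stationarity along these variations shows that $K=VY^\top$ is symmetric.

Put $\alpha_j=1/(2y_j)-1=-\psi''(m_j)/2$ and $\Delta=\operatorname{diag}(D_j\alpha_j)$. The Hessian of $F$ in $(x,m)$ satisfies
$$\begin{pmatrix}\chi&-I\\-I&2(\Lambda+\Delta)\end{pmatrix}\succeq0.$$
Consequently,
$$\Lambda+\Delta\succ0,\qquad \chi\succeq\tfrac12(\Lambda+\Delta)^{-1}.\tag{9}$$

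*Step 5: two incompatible bounds.* Let $T=\{j:\alpha_j>0\}$ if this set is nonempty, and $T=\{1,\dots,d\}$ otherwise. Let $p=|T|$, and write $\sigma_p$ for the sum of the $p$ smallest eigenvalues. Regard $K$ as a symmetric operator on the range of $V$.

Let $P$ project onto the $p$-dimensional subspace of that range orthogonal to all $v_j$ with $j\notin T$. The variational formula for $\sigma_p$ and (8) give
$$\sigma_p(K)\le\operatorname{tr}(PK)=\sum_{j\in T}\langle Pv_j,r_j\rangle<\sum_{j\in T}y_j.\tag{10}$$

On the other hand, $KV=V\chi W^\top V$, so $K$ is similar to $N=\chi^{1/2}W^\top V\chi^{1/2}$. Compute the trace of $N$ on the invariant subspace of its $p$ smallest eigenvalues, in an orthonormal basis. Only the symmetric part of $N$ contributes, so
$$\sigma_p(K)\ge\sigma_p(\chi^{1/2}\Lambda\chi^{1/2})=\sigma_p(\Lambda^{1/2}\chi\Lambda^{1/2}).$$

Let $\Delta_T$ be $\Delta$ with the entries outside $T$ set to zero. Then $\Delta\preceq\Delta_T$, and (9) gives
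$$\sigma_p(K)\ge\tfrac12\,\sigma_p\big((I+\Lambda^{-1/2}\Delta_T\Lambda^{-1/2})^{-1}\big).$$

Let $\Theta$ be the $T\times T$ block of $|\Delta_T|^{1/2}\Lambda^{-1}|\Delta_T|^{1/2}$. It is positive semidefinite, with diagonal $|\alpha_j|$. For the first choice of $T$, the eigenvalues of $\Lambda^{-1/2}\Delta_T\Lambda^{-1/2}$ are those of $\Theta$ together with $d-p$ zeros. For the second, they are those of $-\Theta$.

In either case, with the corresponding sign, $I\pm\Theta$ is positive definite with diagonal $1+\alpha_j$. Using $(M^{-1})_{jj}\ge1/M_{jj}$ for $M\succ0$,
$$\sigma_p(K)\ge\tfrac12\operatorname{tr}(I\pm\Theta)^{-1}\ge\sum_{j\in T}\frac1{2(1+\alpha_j)}=\sum_{j\in T}y_j.$$
This contradicts (10). ∎

**Lemma 3.** *Let $V\in\mathbb R^{d\times d}$ have columns of norm at most $c$, and let $m\in[-1,1]^d$. There is a joint law of $G\sim N(0,I)$ and $b\in\{\pm1\}^d$ with*
$$\mathbb Eb=m,\qquad \mathbb E[Gb^\top]=V\operatorname{Cov}(b).$$
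*It can be chosen measurably in $m$.*

*Proof.* The joint laws with standard Gaussian first marginal form a weakly compact convex set. Consider its image under the continuous affine map
$$\big(\mathbb Eb-m,\ \ \mathbb E[Gb^\top]-V(\mathbb E[bb^\top]-mm^\top)\big).$$
The support function of the image at $(x,W)$ is $u(x,W)-\langle x,m\rangle+m^\top\Lambda m$. It is nonnegative by Lemma 2, applied to $tV$ with $t\uparrow1$, and by $\psi\ge0$. The image therefore contains zero. The solution sets are nonempty and compact, with closed graph in $m$, so they admit a Borel selection. ∎

*Completion of the proof.* Let $V=H^{1/2}$ and $a^2=1-s^2/s_*^2$. The columns of $V$ have norm at most $c\sqrt{1-a^2}$. We apply Lemma 3 at a random mean $M$ with density
$$\rho(m)\propto e^{-|Vm|^2/(2a^2)}\prod_j\cos^2(\pi m_j/2),\qquad m\in[-1,1]^d.$$
The squared cosine is the classical density of least Fisher information on an interval.

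Integration by parts shows that the Fisher information matrix of $\rho$ is
$$\mathbb E[-\nabla^2\log\rho(M)]=H/a^2+\operatorname{diag}\big(\tfrac{\pi^2}2\,\mathbb E\sec^2(\pi M_j/2)\big).$$
There are no boundary terms, since $\rho$ and $\nabla\rho$ vanish on the boundary.

By Prékopa's theorem, the density of $M_j$ is $\cos^2(\pi t/2)$ times an even log-concave function. That factor is nonincreasing in $|t|$, while $\sec^2(\pi t/2)$ increases in $|t|$. So $\mathbb E\sec^2(\pi M_j/2)$ is at most its value under the density $\cos^2(\pi t/2)$, which is 2. The Cramér–Rao inequality gives
$$\mathbb E[MM^\top]\succeq(\pi^2I+H/a^2)^{-1}.\tag{11}$$

Hargé's theorem [9] states that a centred vector $U$ with a log-concave density relative to $N(0,I)$ satisfies $\mathbb Ef(U)\le\mathbb Ef(G)$ for all convex $f$. By Strassen's theorem [16], there is then a coupling with $\mathbb E[G\mid U]=U$. Applied to $U=VM/a$, this gives $G_1\sim N(0,I)$ with $\mathbb E[G_1\mid M]=VM/a$.

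Given $(G_1,M)$, draw $(G_2,b)$ from Lemma 3 with matrix $V/\sqrt{1-a^2}$ and mean $M$. Then $G_2$ is independent of $(G_1,M)$, so $G=aG_1+\sqrt{1-a^2}\,G_2$ is standard Gaussian. Also $\mathbb Eb=0$, and
$$\mathbb E[Gb^\top]=V\,\mathbb E[MM^\top]+V\,\mathbb E\operatorname{Cov}(b\mid M)=VC.\tag{12}$$

Let the rule draw $b$ from its conditional law given $G=V^{-1}X$. Then $A=\mathbb E[bG^\top]V^{-1}=C$. Since $C\succeq\mathbb E[MM^\top]$, (11) gives (2). The converse is Proposition 2 with $\kappa=1$. ∎

### A.5 Proof of Proposition 5

We have $\bar H_{jj}\le\frac14+\frac{800}{2500}=0.57$ and $1-0.57/c^2>0.1$. Apply Proposition 4 to $\bar H$, and let $V=\bar H^{1/2}$. By (2) and (12), we obtain a kernel $Q$ from a standard Gaussian input $G$ to signs, with
$$\mathbb Eb=0,\qquad \mathbb E[bG^\top]=CV,\qquad C^{-1}\preceq\pi^2I+10\bar H\preceq50\bar H.\tag{13}$$

For a matrix $B$ with $\|B\|\le1$, define the following rule.

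1. Set $U=X+\frac12VG$, with an independent $G\sim N(0,I)$.
2. Draw $G'$ from the conditional law of $G$ given $U$, computed under $\gamma=0$.
3. Apply $Q$ to $G_B=BG'+(I-BB^\top)^{1/2}G''$, with a fresh $G''\sim N(0,I)$.

At $\gamma=0$, both $G'$ and $G_B$ are standard Gaussian. So $\mathbb E_0b=0$, and $C$ is the matrix in (13) for every $B$. It remains to choose $B$ so that $A=C$.

Put $\hat G=\mathbb E_0[G\mid U]$ and $\Delta(B)=\mathbb E_0[b(G'-\hat G)^\top]$. Since $\mathbb E_0[G'\mid G_B]=B^\top G_B$, we have $\mathbb E_0[bG'^\top]=CVB$. Differentiating the Gaussian density in step 1 gives
$$A=2\,\mathbb E_0[b\hat G^\top]V^{-1}=2\big(CVB-\Delta(B)\big)V^{-1}.$$
Thus $A=C$ whenever
$$B=\tfrac12I+V^{-1}C^{-1}\Delta(B).\tag{14}$$

The pair $(U,G')$ has the same law as $(U,G)$. Comparing $\hat G$ with the predictor $2V^{-1}U=G+2V^{-1}\xi$ gives
$$\operatorname{Cov}(G'-\hat G)\preceq4V^{-1}HV^{-1}\preceq I/200.$$
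By (13), $\operatorname{Cov}(V^{-1}C^{-1}b)=V^{-1}C^{-1}V^{-1}\preceq50I$. Cauchy–Schwarz now yields
$$\|V^{-1}C^{-1}\Delta(B)\|\le\sqrt{50/200}=\tfrac12.$$
The right side of (14) therefore maps the operator-norm unit ball into itself.

This map is continuous. Indeed, the mean of $Q$ can be approximated in Gaussian $L^2$ by bounded continuous functions, and the approximation is uniform in $B$ because every $G_B$ is standard Gaussian. Brouwer's theorem gives a solution of (14). ∎
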